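# Almost sure uniqueness and absence of bifurcations for a regularized phase-field fracture model with arbitrary viscosity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a time step of a phase-field fracture model in dimension $N\ge2$, with homogeneous isotropic elasticity, residual stiffness, penalized irreversibility, and any viscosity, including zero. We add a random boundary force whose independent modes are complete on an arbitrarily small smooth patch. This force may be arbitrarily small and of class $C^\infty$. Under a $W^{1,p}$-regularity assumption with $p>N$, which is automatic in the plane, the following holds almost surely. The Euler-Lagrange equations have an odd, finite number of solutions. These are nondegenerate and have distinct energies, so the energy minimizer is unique. Along a given $C^2$ loading path, the solutions form curves without bifurcation points. Without the regularity assumption, the minimizer is still almost surely unique if one mode is nowhere Hölder continuous. We apply these results to time-discrete evolutions and to a bi-level control problem with noisy forces.

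## 1. Introduction

This paper is concerned with uniqueness and stability of the state in the optimal control of phase-field fracture. Given a boundary force $q$, one time step of the fracture process asks for a pair $\mathbf u=(u,\varphi)$ of displacement and phase-field that solves

$$(\mathrm{MIN}^{\gamma,\eta})\qquad \min_{\mathbf u}\ \mathcal E(q;\mathbf u).$$

In control problems, this is usually replaced by the Euler-Lagrange equations

$$(\mathrm{EL}^{\gamma,\eta})\qquad A(\mathbf u)+R(\varphi;\gamma)=B(q).$$

Here $\mathcal E$ is the Ambrosio-Tortorelli energy [4, 8], with a penalty of weight $\gamma$ on crack healing and a viscous term of weight $\eta$. Precise definitions follow in Section 2.

The energy is not convex, and the control theory of this model deals with that by assumption. Neitzel, Wick, and Wollner [20] derive first order conditions when the linearized equation has a trivial kernel. In [21], and in the second order analysis of Hehl and Neitzel [13], which is our starting point, $\eta$ is taken so large that the state is unique and the kernel is trivial. This excludes competing crack patterns. Such patterns are common in computations, and random perturbations have been proposed to select among them [9].

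We prove that a random force on an arbitrarily small piece of the boundary yields a trivial kernel and a unique minimizer for every $\eta\ge0$. Suppose that the domain has $W^{1,p}$-regularity for some $p>N$ (Assumption 2.1), which is no restriction for $N=2$. Add to a bounded force a random perturbation in the sense of Definition 2.2, which may be arbitrarily small and smooth. Then, almost surely:

- along a given $C^2$ loading path, the solutions of $(\mathrm{EL}^{\gamma,\eta})$ form a one-dimensional manifold (Theorem 4.2);
- for a given load, there is an odd, finite number of solutions, all nondegenerate and with pairwise different energies (Theorem 4.3).

Without Assumption 2.1, the minimizer is almost surely unique if one mode of the perturbation is nowhere Hölder continuous (Theorem 4.4). Throughout, the material is homogeneous and isotropic, and $\gamma$ is finite. Exact irreversibility is not covered.

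Let us relate this to earlier work. Generic transversality for nonconvex energies is known when arbitrary linear functionals may be added [2, 3]. Here that would mean volume sources in both equations. Genericity with respect to boundary data goes back to Saut and Temam [22] and, for area minimizers, to Morgan [18]. It rests on unique continuation from complete Cauchy data. Unique continuation also underlies Vexler's treatment of singular linearizations in distributed control [24].

This approach does not apply directly, because a force acts on the displacement only. A kernel element $(z^u,z^\varphi)$ that is orthogonal to all forces has $z^u=0$ on the patch, but the boundary value of $z^\varphi$ remains unknown. We recover this value from the second derivative $A''$, by testing with forces that concentrate at a point. It follows that such kernel elements occur only in infinite codimension. Concentrating data are familiar from boundary determination in inverse problems [17]. The strategy of differentiating an overdetermined condition once more and proving infinite rank is due to Henry [14], who used it for domain perturbations.

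The paper is organized as follows. Section 2 fixes the setting. Section 3 provides regularity, unique continuation, and the concentration argument. The main results are proved in Section 4 and applied to evolutions and optimal control in Section 5.

## 2. Problem Formulation, General Assumptions, and Notation

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded, connected Lipschitz domain with $\partial\Omega=\Gamma\,\dot\cup\,\Gamma_D$. We assume that $\Gamma$ is relatively open, that $\Gamma_D$ has positive surface measure, and that $\Omega\cup\Gamma$ is Gröger regular [12]. We fix a nonempty, relatively open patch $\Gamma_0\subset\Gamma$ of class $C^\infty$.

Let $e(u)$ be the symmetric gradient and $\mathbb Ce=2\mu e+\lambda\operatorname{tr}(e)I$, with constants $\mu>0$ and $2\mu+N\lambda>0$. Let $0<\kappa<1$, $\varepsilon>0$, $\gamma,\eta\in[0,\infty)$, and $g(\varphi)=(1-\kappa)\varphi^2+\kappa$. The previous phase-field $\varphi^-$ is any measurable function with $0\le\varphi^-\le1$.

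Fix $p>N$ and $r\in[2,\infty)$ with $(N-1)/r<N/p$, and set

$$V_u=H^1_D(\Omega;\mathbb R^N),\quad V=V_u\times H^1,\quad W=W^{1,p}_D\times W^{1,p},\quad W^\times=W_D^{-1,p}\times W^{-1,p},\quad Q=L^r(\Gamma;\mathbb R^N).$$

The index $D$ indicates zero values on $\Gamma_D$, and $W_D^{-1,p}$, $W^{-1,p}$ are the duals of $W_D^{1,p'}$, $W^{1,p'}$. We write $(\cdot,\cdot)$ and $(\cdot,\cdot)_\Gamma$ for the $L^2$ products, with norms $\|\cdot\|$ and $\|\cdot\|_\Gamma$.

The data are a force $q\in Q$ and a boundary displacement $b\in W^{1,p}(\Omega;\mathbb R^N)$. The model of [13] has $N=2$ and $b=0$. With $\mathbf b=(b,0)$, the energy of $\mathbf u\in\mathbf b+V$ is

$$\mathcal E(q;\mathbf u)=\int_\Omega\frac{g(\varphi)}2\mathbb Ce(u):e(u)+\frac\varepsilon2|\nabla\varphi|^2+\frac{(1-\varphi)^2}{2\varepsilon}+\frac\eta2(\varphi-\varphi^-)^2+\frac\gamma4[(\varphi-\varphi^-)^+]^4\,dx-(q,u)_\Gamma .$$

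We set $\langle Bq,\mathbf v\rangle=(q,v^u)_\Gamma$ for $\mathbf v=(v^u,v^\varphi)$ and abbreviate $F=A+R$, where $R$ is the last term in

$$\begin{aligned}\langle F(\mathbf u),\mathbf v\rangle={}&(g(\varphi)\mathbb Ce(u),e(v^u))+\varepsilon(\nabla\varphi,\nabla v^\varphi)+(1-\kappa)(\varphi\,\mathbb Ce(u):e(u),v^\varphi)\\&-\tfrac1\varepsilon(1-\varphi,v^\varphi)+\eta(\varphi-\varphi^-,v^\varphi)+\gamma([(\varphi-\varphi^-)^+]^3,v^\varphi).\end{aligned}$$

A *solution* is a pair $\mathbf u\in\mathbf b+V$ with bounded $\varphi$ that satisfies $(\mathrm{EL}^{\gamma,\eta})$ for all $\mathbf v\in V$ with bounded $v^\varphi$. Testing with $(\varphi-1)^+$, $\min(\varphi,0)$, and $u-b$ gives

$$0\le\varphi\le1,\qquad\|u\|_{1,2}\le c(\|b\|_{1,2}+\|q\|_\Gamma).\tag{2.1}$$

Global minimizers exist by the direct method. By truncation they satisfy $0\le\varphi\le1$, so they are solutions.

The embeddings $W^{1,p}\hookrightarrow C(\overline\Omega)$ and $L^{p/2}\hookrightarrow W^{-1,p}$ are compact, and so is $B\colon Q\to W^\times$. The map $F\colon W^{1,p}(\Omega;\mathbb R^{N+1})\to W^\times$ is of class $C^2$. On $W$, its derivatives define symmetric multilinear forms, and

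$$\begin{aligned}\langle F''(\mathbf u)[\mathbf d,\mathbf d],\mathbf z\rangle={}&2(1-\kappa)\int_\Omega\varphi z^\varphi\,\mathbb Ce(d^u):e(d^u)+2\varphi d^\varphi\,\mathbb Ce(d^u):e(z^u)\\&\qquad+2d^\varphi z^\varphi\,\mathbb Ce(u):e(d^u)+(d^\varphi)^2\,\mathbb Ce(u):e(z^u)\,dx\\&+6\gamma((\varphi-\varphi^-)^+(d^\varphi)^2,z^\varphi).\end{aligned}\tag{2.2}$$

A solution in $\mathbf b+W$ is *nondegenerate* if $F'(\mathbf u)\colon W\to W^\times$ has a trivial kernel.

For measurable $a$ with $\kappa\le a\le1$, let $\langle L_aw,\zeta\rangle=(a\mathbb Ce(w),e(\zeta))$. By [15, Theorem 1.1], there is $s\in(2,p]$ such that $L_a\colon W_D^{1,\nu}\to W_D^{-1,\nu}$ is invertible for $2\le\nu\le s$, with bounds independent of $a$. The following stronger property is used only where stated.

**Assumption 2.1.** The operators $L_1\colon W_D^{1,\nu}\to W_D^{-1,\nu}$ and $-\Delta+1\colon W^{1,\nu}\to W^{-1,\nu}$ are isomorphisms for $2\le\nu\le p$.

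For $N=2$, this holds with some $p\in(2,4)$ by [12, 15], and we may take $r=2$. For $N\ge3$, it holds for instance if $\partial\Omega$ is smooth and $\Gamma_D$ is a union of its components.

**Definition 2.2.** A *random perturbation* is a series $f=\sum_{j\ge1}\xi_jh_j$ with the following properties.

- The modes $h_j$ lie in $L^\infty(\Gamma;\mathbb R^N)$, and their closed span in $L^2(\Gamma;\mathbb R^N)$ contains $L^2(\Gamma_0;\mathbb R^N)$, extended by zero.
- The $\xi_j$ are independent real random variables with densities, and $\sum_j|\xi_j|\|h_j\|_\infty<\infty$ almost surely.

For example, take $h_j\in C_c^\infty(\Gamma_0;\mathbb R^N)$ and let the $\xi_j$ be uniform on rapidly shrinking intervals. Then $f$ is smooth, vanishes outside $\Gamma_0$, and is as small as we please.

Below, "loc" refers to compact subsets of $\Omega\cup\Gamma_0$ unless a domain is specified. We use the classical local theory [1, 19] for $2\le\nu<\infty$, with its usual estimates. If $a$ is continuous, $G\in L^\nu_{\rm loc}$, $q\in L^{\nu(N-1)/N}(\Gamma)$, and $w\in H^1$ satisfies $\langle L_aw,\zeta\rangle=(G,\nabla\zeta)+(q,\zeta)_\Gamma$, then $w\in W^{1,\nu}_{\rm loc}$. For right-hand sides in $L^\nu_{\rm loc}$, solutions of the Lamé system with zero Dirichlet data on $\Gamma_0$ lie in $W^{2,\nu}_{\rm loc}$. The same holds for the Poisson equation with zero Neumann data.

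## 3. The State Equation and its Linearization

### 3.1. Regularity and compactness

We first prove continuity of $\varphi$. The key fact is that a bounded subsolution has small mean oscillation on most scales, as in the theory of harmonic maps [10]. For regularity with scalar displacements, see [6].

**Lemma 3.1.** *For every solution, $\varphi$ is locally Hölder continuous in $\Omega\cup\Gamma_0$. Under Assumption 2.1, it is Hölder continuous on $\overline\Omega$, uniformly for bounded $D:=\|b\|_{1,p}+\|q\|_Q$.*

*Proof.* Let $x\in\overline\Omega$, $\Omega_\rho=\Omega\cap B_\rho(x)$, and $\rho\le\rho_0$ with $\rho_0$ small. The constant $K\ge2$ depends only on the geometry.

(1) Suppose that $L_a$ is invertible for all exponents in $[2,\nu]$, where $2<\nu\le p$. Let $w\in b+V_u$ satisfy $\langle L_aw,\zeta\rangle=(\tilde q,\zeta)_\Gamma$ for all $\zeta\in V_u$ supported in $B_{2\rho}(x)$, with $\|\tilde q\|_Q\le D/\kappa$. We claim that

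$$\rho^{N/2-N/\nu}\|\nabla w\|_{L^\nu(\Omega_\rho)}\le c\|\nabla w\|_{L^2(\Omega_{K\rho})}+c\rho^{N/2-N/p}D.\tag{3.1}$$

Let $w_0=b$ if $B_{2\rho}(x)$ meets $\Gamma_D$, and otherwise let $w_0$ be the mean of $w$ on $\Omega_{2\rho}$. By Poincaré's inequality, $\rho^{-1}\|w-w_0\|_{L^2(\Omega_{2\rho})}$ is bounded by the right-hand side of (3.1). For a cutoff function $\chi$ in $B_{2\rho}(x)$,

$$\langle L_a(\chi(w-w_0)),\zeta\rangle=(\chi\tilde q,\zeta)_\Gamma-(a\mathbb Ce(w)\nabla\chi,\zeta)+\big(a\mathbb C[(w-w_0)\odot\nabla\chi-\chi e(w_0)],e(\zeta)\big),$$

where $\odot$ is the symmetric tensor product. By the Sobolev, trace, and Hölder inequalities, inverting $L_a$ turns a scaled $L^{\nu_0}$ bound for $\nabla w$ and $(w-w_0)/\rho$ into a scaled $L^{\nu_1}$ bound on a smaller ball, where $1/\nu_1=\max(1/\nu,1/\nu_0-1/N)$. Finitely many such steps give (3.1).

Thus (3.1) holds for $a=g(\varphi)$ and $\nu=s$. It holds for $a=1$ and $\nu=p$ under Assumption 2.1. Without that assumption, the latter case follows from the local theory when $x$ stays in a compact subset of $\Omega\cup\Gamma_0$.

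(2) Let $\varphi_\rho$ and $M(\rho)$ be the mean and the essential supremum of $\varphi$ on $\Omega_\rho$. Let $\omega(\rho)$ be the mean of $|\varphi-\varphi_\rho|$ there. We have $-\Delta\varphi\le c$ with natural boundary conditions. Apply the weak Harnack inequality [11, Theorem 8.18] to $M(K\rho)-\varphi$, after flattening and even reflection near $\partial\Omega$. This gives

$$\omega(\rho)\le c\big(M(K\rho)-M(\rho)+\rho^2\big).$$

For $\theta\le1/(2K)$, a telescoping sum yields $\sum_j\omega(\theta^j\rho_0)\le c$, uniformly in $x$ and in the solution.

(3) Put $Y(\rho)=\rho^{1-N/2}\|\nabla u\|_{L^2(\Omega_\rho)}+\rho^{1-N/p}D$. Define $w_1\in V_u$ by

$$g(\varphi_\rho)\langle L_1w_1,\zeta\rangle=\int_{\Omega_{\rho/K}}(g(\varphi_\rho)-g(\varphi))\,\mathbb Ce(u):e(\zeta)\,dx\qquad\forall\zeta\in V_u.$$

Hölder's inequality and (3.1) with $\nu=s$ give $\|\nabla w_1\|\le c\,\omega(\rho)^{1/2-1/s}\rho^{N/2-1}Y(\rho)$. Applying (3.1) to $u-w_1$ with $a=1$, $\nu=p$, and radius $\rho/(2K)$, we obtain

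$$Y(\theta\rho)\le c\big(\theta^{1-N/p}+\theta^{1-N/2}\omega(\rho)^{1/2-1/s}\big)Y(\rho).$$

Fix $\theta$ with $c\theta^{1-N/p}\le1/4$. The factor on the right is bounded. By step (2), it is at most $1/2$ for all but a bounded number of the radii $\theta^j\rho_0$. Hence $Y(\rho)\le cD\rho^\beta$ for some $\beta\in(0,1)$.

It follows that $\int_{\Omega_\rho}|\Delta\varphi|\le c(D)\rho^{N-2+2\beta}$. In the flattened and reflected coordinates, compare $\varphi$ on a ball with the solution of the homogeneous equation that has the same boundary values. Their difference is bounded by $1$, so De Giorgi's estimate gives

$$\int_{B_{\rho'}}|\nabla\varphi|^2\le c(\rho'/\rho)^{N-2+2\beta'}\int_{B_\rho}|\nabla\varphi|^2+c(D)\rho^{N-2+2\beta}\qquad(\rho'\le\rho)$$

for some $\beta'>0$. The standard iteration lemma and Morrey's Dirichlet growth theorem finish the proof. □

**Lemma 3.2.** *Let Assumption 2.1 hold.*

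*(i) Every solution lies in $\mathbf b+W$. If $b_n\to b$ in $W^{1,p}$ and $q_n\rightharpoonup q$ in $Q$, then any sequence of corresponding solutions has a subsequence converging in $W^{1,p}$ to a solution for $(b,q)$.*

*(ii) At a solution, $F'(\mathbf u)\colon W\to W^\times$ is Fredholm of index zero, and its range is the annihilator of its kernel $Z$. If $\Pi$ is the $L^2$-orthogonal projection onto $Z$, then*

$$\Lambda:=F'(\mathbf u)+\Pi$$

*is a symmetric isomorphism from $W$ to $W^\times$ and from $V$ to $V^*$.*

*(iii) If all solutions for $(b,q)$ are nondegenerate, there are finitely many. For forces near $q$, the solutions are given by the same number of disjoint, nondegenerate $C^2$ branches.*

*Proof.* (i) Let $a\in C(\overline\Omega)$ with $\kappa\le a\le1$, and let $\tilde a\ge\kappa$ be smooth. Applying Assumption 2.1 to $\tilde aw$ yields

$$\|w\|_{1,p}\le c\big(\|L_aw\|_{-1,p}+\|a-\tilde a\|_\infty\|w\|_{1,p}+\|\nabla\tilde a\|_\infty\|w\|_p\big)\qquad\forall w\in W^{1,p}_D.$$

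Choose $\tilde a$ close to $a$ and absorb the second term. The third is handled by Ehrling's lemma and the $H^1$ estimate. By the method of continuity, $L_a$ is invertible for the exponent $p$, with a bound depending only on the modulus of continuity of $a$.

Lemma 3.1 now bounds $u_n$ in $W^{1,p}$. The right-hand sides of the equations for $\varphi_n$ are then bounded in $L^{p/2}$, so $(\varphi_n)$ is precompact in $W^{1,p}$. Along a subsequence, $g(\varphi_n)$ converges uniformly. Since $Bq_n$ converges strongly, $u_n$ converges in $W^{1,p}$.

(ii) The operator $F'(\mathbf u)$ is a compact perturbation of the isomorphism $\operatorname{diag}(L_{g(\varphi)},\varepsilon(-\Delta+1))$. By symmetry its range annihilates $Z$, and the codimensions agree. If $\Lambda\mathbf d=0$ with $\mathbf d\in W$, testing with $Z$ gives $\Pi\mathbf d=0$, and then $\mathbf d=0$.

Multiplication by $|\nabla u|\in L^p$ is compact from $H^1$ to $L^2$. Hence $\Lambda\colon V\to V^*$ is a compact perturbation of a coercive operator. Its kernel is annihilated by $\Lambda W=W^\times$ and is therefore trivial.

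(iii) This follows from (i), (ii), and the implicit function theorem. □

### 3.2. Unique continuation

As is usual for the Lamé system [5], we treat the divergence as an additional unknown. The coupling to the phase-field has unbounded coefficients, so we keep track of the powers of the Carleman parameter.

**Proposition 3.3.** *Let $\mathbf u_1,\mathbf u_2$ be solutions for the same data, with $q\in L^\infty$. Then $\varphi_1,\varphi_2>0$ on $\Gamma_0$. Let $(v,\psi)$ be either $\mathbf u_1-\mathbf u_2$ or, if $\mathbf u_1=\mathbf u_2\in\mathbf b+W$, an element of $\ker F'(\mathbf u_1)$. Suppose that $v=0$ on $\Gamma_0$.*

*(i) Near every point of $\Gamma_0$ where $\psi\ne0$, the force $q$ agrees a.e. with a Hölder continuous function.*

*(ii) If $\psi=0$ on $\Gamma_0$, then $(v,\psi)=0$ in $\Omega$.*

*Proof.* (1) Lemma 3.1 and the local theory give $u_i\in W^{1,\nu}_{\rm loc}$ and $\varphi_i\in W^{2,\nu}_{\rm loc}$ for all finite $\nu$. Near a zero of $\varphi_i$ on $\Gamma_0$ we would have

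$$-\varepsilon\Delta\varphi_i+(1-\kappa)(\mathbb Ce(u_i):e(u_i))\varphi_i\ge1/(2\varepsilon).$$

After reflection, the weak Harnack inequality for potentials in $L^\nu$, $\nu>N/2$ [23], forces $\varphi_i=0$ nearby. This contradicts the inequality, so $\varphi_i>0$ on $\Gamma_0$.

(2) Define

$$\sigma=g(\varphi_2)\mathbb Ce(u_2),\qquad S=g(\varphi_1)\mathbb Ce(v)+(1-\kappa)(\varphi_1+\varphi_2)\psi\,\mathbb Ce(u_2).$$

In both cases $(S,\nabla\zeta)=0$ and $(\sigma,\nabla\zeta)=(q,\zeta)_\Gamma$ for all $\zeta\in V_u$. Moreover,

$$\varepsilon\Delta\psi=(1-\kappa)\big(\psi\,\mathbb Ce(u_1):e(u_1)+\varphi_2\,\mathbb Ce(u_1+u_2):e(v)\big)+m\psi,\qquad\partial_n\psi=0,$$

with a bounded function $m$. Since $\psi$ is bounded, the local theory gives first $v\in W^{1,\nu}_{\rm loc}$ and then $\psi\in W^{2,\nu}_{\rm loc}$.

Set $\beta_1=1/g(\varphi_1)$ and $\beta_2=-(1-\kappa)(\varphi_1+\varphi_2)/(g(\varphi_1)g(\varphi_2))$. Then $\mathbb Ce(v)=\beta_1S+\beta_2\psi\sigma$, and therefore

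$$\mu\Delta v+(\lambda+\mu)\nabla\operatorname{div}v=G_1+G_2,\qquad G_1=S\nabla\beta_1,\quad G_2=\sigma\nabla(\beta_2\psi).\tag{3.2}$$

As $v=0$ on $\Gamma_0$, we get $v\in W^{2,\nu}_{\rm loc}$. Testing the equations for $S$ and $\sigma$ with $\beta_1\zeta$ and $\beta_2\psi\zeta$ shows

$$\mathbb Ce(v)n=\beta_2\psi q\quad\text{on }\Gamma_0.\tag{3.3}$$

Since $\beta_2<0$ there, (i) follows.

(3) Now let $\psi=0$ on $\Gamma_0$. Then $\nabla\psi=0$ there. Also $\nabla v=\partial_nv\otimes n$, so (3.3) and ellipticity give $\nabla v=0$ on $\Gamma_0$.

Let $\Omega'$ be the union of $\Omega$ and a small ball centered on $\Gamma_0$. Extend $v,\psi,S,G_1,G_2$ by zero. Then $v,\psi\in H^2_{\rm loc}(\Omega')$, and (3.2) holds in $\Omega'$. Testing the equation for $S$ with $\zeta\nabla\beta_1$, where $\zeta\in C_c^\infty(\Omega')$, gives $\operatorname{div}G_1=S:\nabla^2\beta_1$ in $\Omega'$. Hence there is $P\in L^{8N}_{\rm loc}(\Omega')$ with

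$$|G_1|+|\operatorname{div}G_1|+|\Delta\psi|\le P(|\nabla v|+|\psi|),\qquad|G_2|\le P(|\nabla\psi|+|\psi|).\tag{3.4}$$

The divergence of (3.2) reads

$$(\lambda+2\mu)\Delta\operatorname{div}v=\operatorname{div}G_1+\operatorname{div}G_2.\tag{3.5}$$

(4) Suppose that the support $\Sigma$ of $(v,\psi)$ in $\Omega'$ is nonempty. Since $\Omega'$ is connected and $\Sigma\ne\Omega'$, there is $x_1\in\Omega'\setminus\Sigma$ with a unique nearest point $x_0\in\Sigma$. Take a small ball $O$ about $x_0$ with $\overline O\subset\Omega'\setminus\{x_1\}$.

Let $\Phi=\exp(-\vartheta|x-x_1|^2)-c_0$ and $\|w\|_\tau=\|e^{\tau\Phi}w\|_{L^2(O)}$. For a fixed large $\vartheta$ and all large $\tau$, the Carleman estimate of [16] states that

$$\tau^{3/2}\|w\|_\tau+\tau^{1/2}\|\nabla w\|_\tau\le c\big(\|f_0\|_\tau+\tau\|f_1\|_\tau\big)\tag{3.6}$$

whenever $\Delta w=f_0+\operatorname{div}f_1$, with $w\in H^1$ and $f_0,f_1\in L^2$ compactly supported in $O$.

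For $w\in H^2$, the identity $\|\nabla^2(e^{\tau\Phi}w)\|=\|\Delta(e^{\tau\Phi}w)\|$ then gives $\|\nabla^2w\|_\tau\le c\tau^{1/2}\|\Delta w\|_\tau$. By the Hölder and Gagliardo-Nirenberg inequalities, $\|Py\|\le c\|y\|^{7/8}\|\nabla y\|^{1/8}$ for $y\in H^1_0(O)$. Taking $y=e^{\tau\Phi}(w,\nabla w)$, we find

$$\|P(|w|+|\nabla w|)\|_\tau\le c\tau^{-3/8}\|\Delta w\|_\tau.\tag{3.7}$$

Let $\chi\in C_c^\infty(O)$ equal $1$ near $x_0$. Choose $c_0$ so that $\Phi(x_0)>0$ and $\Phi\le0$ on $\Sigma\cap\operatorname{supp}\nabla\chi$. Terms containing derivatives of $\chi$ then have bounded weighted norms.

Put $E_v=\|\Delta(\chi v)\|_\tau$ and $E_\psi=\|\Delta(\chi\psi)\|_\tau$. For large $\tau$, (3.4) and (3.7) give

$$E_\psi\le c\tau^{-3/8}E_v+c.$$

Apply (3.6) to $\chi\operatorname{div}v$, using (3.5) with $f_1=\chi G_2/(\lambda+2\mu)$. This yields

$$\|\nabla(\chi\operatorname{div}v)\|_\tau\le c\tau^{-7/8}E_v+c\tau^{1/8}E_\psi+c\tau^{1/2}.$$

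Inserting both bounds into (3.2), we obtain

$$E_v\le c\tau^{-3/8}E_v+c\tau^{1/8}E_\psi+c\tau^{1/2}\le c\tau^{-1/4}E_v+c\tau^{1/2}.$$

Thus $E_v+E_\psi\le c\tau^{1/2}$, and (3.6) gives $\|\chi v\|_\tau+\|\chi\psi\|_\tau\le c/\tau$. Letting $\tau\to\infty$ shows that $(v,\psi)$ vanishes near $x_0$, a contradiction. □

### 3.3. Concentrating forces

The next lemma supplies the boundary value needed in Proposition 3.3(ii). Note that $\Lambda^{-1}B$ is bounded from $L^2(\Gamma)$ to $V$. For fixed $\mathbf z\in W$, the form (2.2) is continuous in $\mathbf d\in V$, because $p>N$.

**Lemma 3.4.** *Let Assumption 2.1 hold, let $\mathbf u$ be a solution, and let $x_0\in\Gamma_0$. Let $\hat h_n\in L^2(\Gamma_0)\setminus\{0\}$ have supports shrinking to $x_0$. Define $w_n\in V_u$ by $\langle L_1w_n,\cdot\rangle=(\hat h_n,\cdot)_\Gamma$, and normalize $\hat h_n$ so that $\langle L_1w_n,w_n\rangle=1$. Then $\mathbf d_n=\Lambda^{-1}B\hat h_n$ satisfies, for every $\mathbf z\in W$,*

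$$(\hat h_n,d_n^u)_\Gamma\to\frac1{g(\varphi(x_0))},\qquad\langle F''(\mathbf u)[\mathbf d_n,\mathbf d_n],\mathbf z\rangle\to\frac{2(1-\kappa)\varphi(x_0)z^\varphi(x_0)}{g(\varphi(x_0))^2}.\tag{3.8}$$

*Proof.* Since $N\ge2$, functions vanishing near $x_0$ are dense in $V_u$. Hence $w_n\rightharpoonup0$ in $V_u$, and $w_n\to0$ in $L^2$. Test with $\chi^2w_n$, where $\chi$ is smooth and vanishes near $x_0$. This gives $\chi e(w_n)\to0$ in $L^2$. The probability measures $\mathbb Ce(w_n):e(w_n)\,dx$ therefore converge weakly to $\delta_{x_0}$.

With $g_0=g(\varphi(x_0))$, we have

$$\begin{aligned}\langle\Lambda(w_n,0)-g_0B\hat h_n,\mathbf v\rangle={}&((g(\varphi)-g_0)\mathbb Ce(w_n),e(v^u))\\&+2(1-\kappa)(\varphi\,\mathbb Ce(u):e(w_n),v^\varphi)+(\Pi(w_n,0),\mathbf v).\end{aligned}$$

The first term tends to zero in $V^*$ by concentration and continuity of $\varphi$. The other two are compact operators applied to $w_n$. By Lemma 3.2(ii),

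$$\mathbf d_n-(w_n/g_0,0)\to0\quad\text{in }V.$$

The first limit follows from $(\hat h_n,d_n^u)_\Gamma=\langle L_1w_n,d_n^u\rangle$. In (2.2), every term containing $d_n^\varphi$ tends to zero, and the remaining term has the stated limit. □

**Corollary 3.5.** *Let Assumption 2.1 hold, and let $\mathbf u$ be a solution with $q\in L^\infty$. If $0\ne\mathbf z\in\ker F'(\mathbf u)$ and $z^u=0$ on $\Gamma_0$, then the bilinear form*

$$\mathcal B(h,h')=\langle F''(\mathbf u)[\Lambda^{-1}Bh,\Lambda^{-1}Bh'],\mathbf z\rangle$$

*has infinite rank on $L^2(\Gamma_0)$.*

*Proof.* By Proposition 3.3, there is $x_0\in\Gamma_0$ with $\varphi(x_0)z^\varphi(x_0)\ne0$. If the rank were finite, the null space of $\mathcal B$ would have finite codimension. It would then contain nonzero functions with supports shrinking to $x_0$, contradicting (3.8). □

## 4. Almost Sure Nondegeneracy and Uniqueness

Let $f$ be a random perturbation, and write $h(\xi)=\sum_{j\le m}\xi_jh_j$ for $\xi\in\mathbb R^m$. We call $\mathcal N\subset Q$ an *$m$-null set* if, for every $f_0\in Q$, the set $\{\xi:f_0+h(\xi)\in\mathcal N\}$ has Lebesgue measure zero.

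All exceptional sets below are projections of Borel subsets of Polish spaces, and hence universally measurable. By independence and Fubini's theorem, $f$ almost surely avoids any countable union of such $m$-null sets, where $m$ may vary.

Let $T$ be a point or an open interval. A *loading path* is a $C^2$ map $t\mapsto(b(t),q(t))$ from $T$ to $W^{1,p}\times Q$ with $q(t)\in L^\infty$ for all $t$. For $\mathbf w\in W$, set

$$H(t,\mathbf w)=F(\mathbf b(t)+\mathbf w)-Bq(t).$$

**Proposition 4.1.** *Let Assumption 2.1 hold, and fix a loading path. Almost surely, $H'(t,\mathbf w)$ is surjective at every point with $H(t,\mathbf w)=Bf$.*

*Proof.* Consider a point with $H(t_0,\mathbf w_0)\in B(L^\infty)$. Let $Z,\Pi,\Lambda$ be associated with the solution $\mathbf u_0=\mathbf b(t_0)+\mathbf w_0$. Call a nonzero kernel element $\mathbf z$ *hidden* if $(h_j,z^u)_\Gamma=0$ for all $j$. This implies $z^u=0$ on $\Gamma_0$.

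(1) Suppose that $Z$ contains no hidden element. For some $m$, the functionals $Bh_1,\dots,Bh_m$ separate the points of $Z$. By Lemma 3.2(ii), the map $(\mathbf d,\xi)\mapsto\partial_{\mathbf w}H\,\mathbf d-Bh(\xi)$ is onto at $(t_0,\mathbf w_0)$, and hence on a neighborhood $O$. For every $f_0\in Q$, the set

$$\{(t,\mathbf w,\xi)\in O\times\mathbb R^m:H(t,\mathbf w)=B(f_0+h(\xi))\}$$

is therefore a $C^2$ manifold of dimension $m+\dim T$. Its projection to $\xi$ is critical exactly where $H'$ is not onto. Sard's theorem applies because $\dim T\le1$. Thus the forces $\tilde f$ for which $B\tilde f$ is a critical value of $H|_O$ form an $m$-null set.

(2) Suppose that $\mathbf z_0\in Z$ is hidden. Since $\Lambda$ is invertible, the map $(t,\mathbf w)\mapsto(t,H(t,\mathbf w)+\Pi\mathbf w)$ has a local $C^2$ inverse $(t,\mathbf y)\mapsto(t,\Psi(t,\mathbf y))$. Define the $C^1$ functions

$$\Theta_i(t,\mathbf y,\mathbf k)=\langle Bh_i,\partial_{\mathbf y}\Psi(t,\mathbf y)\mathbf k\rangle,\qquad\mathbf k\in Z.$$

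Let $(t,\mathbf w,\mathbf z)$ be close to $(t_0,\mathbf w_0,\mathbf z_0)$, with $H(t,\mathbf w)=B\tilde f$ and $\mathbf z$ hidden at $(t,\mathbf w)$. Put $\mathbf k_1=\Pi\mathbf w$ and $\mathbf k_2=\Pi\mathbf z$. Then $\mathbf z=\partial_{\mathbf y}\Psi(t,B\tilde f+\mathbf k_1)\mathbf k_2$, so

$$\Theta_i(t,B\tilde f+\mathbf k_1,\mathbf k_2)=0\qquad\text{for all }i.\tag{4.1}$$

At the base point, differentiation of the inverse and symmetry give

$$\partial_{\mathbf y}\Theta_i\,Bh_j=-\langle Bh_i,\Lambda^{-1}F''(\mathbf u_0)[\mathbf z_0,\Lambda^{-1}Bh_j]\rangle=-\mathcal B(h_i,h_j).$$

By Corollary 3.5 and density, there is $m$ such that the block $i,j\le m$ has rank at least $2\dim Z+2$. This rank bound persists on a neighborhood of $(t_0,\mathbf w_0,\mathbf z_0)$.

Now fix $f_0$ and insert $\tilde f=f_0+h(\xi)$ into (4.1). There are at most $m+2\dim Z+1$ unknowns $(t,\xi,\mathbf k_1,\mathbf k_2)$. The solutions at which the rank bound holds thus lie in countably many $C^1$ manifolds of dimension at most $m-1$. Their projections to $\xi$ are Lebesgue null. Hence the forces admitting a hidden triple in this neighborhood form an $m$-null set.

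(3) The spaces $T\times W$ and $T\times W\times W$ are separable. Countably many neighborhoods therefore cover all points of the kind in (1) and all triples of the kind in (2). Almost surely, $f$ is bounded and avoids all the associated null sets. □

We can now prove the main results.

**Theorem 4.2.** *Let Assumption 2.1 hold, and fix a loading path on an open interval $T$. Almost surely, the set*

$$\mathcal M=\{(t,\mathbf u):\mathbf u\text{ is a solution for }(b(t),q(t)+f)\}$$

*is a one-dimensional $C^2$ submanifold of $T\times W^{1,p}$, and $\dim\ker F'(\mathbf u)\le1$ on $\mathcal M$.*

*If moreover $(b(t_0),q(t_0))=(0,0)$ and $\|f\|_Q$ is sufficiently small, there is exactly one solution at $t_0$. Its component in $\mathcal M$ contains a solution for every $t\in T$.*

*Proof.* The first assertions follow from Proposition 4.1, since $\partial_{\mathbf w}H$ has index zero.

For zero data we have $u=0$, the equation for $\varphi$ is strictly monotone, and $F'(\mathbf u)$ is block diagonal and coercive. By Lemma 3.2(iii), for small $f$ the curve $\mathcal M$ crosses $\{t=t_0\}$ exactly once, and transversally. The component through this crossing cannot be a circle. It is therefore a line whose two halves lie on opposite sides of $t_0$. By Lemma 3.2(i), $\mathcal M$ is compact over compact subintervals, so the two halves approach the two ends of $T$. □

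For fixed $b$, we call a force *regular* if all its solutions are nondegenerate and have pairwise different energies.

**Theorem 4.3.** *Let Assumption 2.1 hold, and fix $b$. For every $q\in L^\infty$, the force $q+f$ is almost surely regular. The regular forces form an open dense subset of $Q$. For a regular force, the number of solutions is finite and odd, and $(\mathrm{MIN}^{\gamma,\eta})$ has a unique minimizer. This minimizer is locally a $C^2$ function of the force.*

*Proof.* (1) Let $Q_{\rm nd}$ be the set of forces whose solutions are all nondegenerate. It is open by Lemma 3.2(iii). Proposition 4.1, with $T$ a point, shows that $q+f\in Q_{\rm nd}$ almost surely.

(2) Cover $Q_{\rm nd}$ by countably many neighborhoods as in Lemma 3.2(iii). For two different branches on one of them, put

$$\delta(\tilde q)=\mathcal E(\tilde q;\mathbf u_1(\tilde q))-\mathcal E(\tilde q;\mathbf u_2(\tilde q)).$$

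Since both branches consist of critical points,

$$\delta'(\tilde q)h=-(h,u_1-u_2)_\Gamma,\qquad\delta''(\tilde q)[h,h']=-\langle Bh,(F'(\mathbf u_1)^{-1}-F'(\mathbf u_2)^{-1})Bh'\rangle.$$

Both expressions extend continuously to $L^2(\Gamma)$.

Suppose that, at some bounded $\tilde q$, all the numbers $\delta'h_i$ and $\delta''[h_i,h_j]$ vanish. Then $u_1=u_2$ on $\Gamma_0$, and $\delta''=0$ on $L^2(\Gamma_0)$. Apply Lemma 3.4 to both solutions, with $\Pi=0$ and the same sequence $\hat h_n$. The first limit in (3.8) gives $g(\varphi_1)=g(\varphi_2)$, and hence $\varphi_1=\varphi_2$, at every point of $\Gamma_0$. Proposition 3.3(ii) yields $\mathbf u_1=\mathbf u_2$, a contradiction.

Thus every bounded zero of $\delta$ lies in one of the sets

$$\mathcal N_m=\{\tilde q:\delta(\tilde q)=0,\text{ and }\delta'(\tilde q)h_i\ne0\text{ or }\delta''(\tilde q)[h_i,h_j]\ne0\text{ for some }i,j\le m\}.$$

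The gradient and Hessian of a $C^2$ function of $m$ variables vanish almost everywhere on its zero set. Hence $\mathcal N_m$ is $m$-null, and $q+f$ is almost surely regular.

(3) Openness and the statements on the minimizer follow from Lemma 3.2(iii). Each $f/n$ is again a random perturbation, and $L^\infty$ is dense in $Q$. This proves density.

It suffices to prove the parity statement for a bounded regular force $\tilde q$. Apply Theorem 4.2 to the path $(tb,t\tilde q)$ and a sufficiently small realization of some $f/n$. The part of $\mathcal M$ over $[0,1]$ is a compact one-dimensional manifold with boundary, so it has an even number of boundary points. Exactly one of them lies over $t=0$. The number over $t=1$ equals the number of solutions for $\tilde q$. □

If Assumption 2.1 is not available, we can still treat minimizers, at the price of one rough mode.

**Theorem 4.4.** *Suppose that some mode $h_{j_0}$ does not agree a.e. with a Hölder continuous function on any nonempty open subset of $\Gamma_0$. Then, without Assumption 2.1, for every $b$ and every $q\in L^\infty$, the energy $\mathcal E(q+f;\cdot)$ almost surely has a unique minimizer.*

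*Proof.* The minimal energy is a finite concave function of each $\xi_j$. Every minimizer provides the supergradient $-(h_j,u)_\Gamma$. A concave function of one variable is differentiable outside a countable set. Hence, almost surely, any two minimizers satisfy $(h_j,u_1-u_2)_\Gamma=0$ for all $j$, so $u_1=u_2$ on $\Gamma_0$.

Fix a nonempty open subset of $\Gamma_0$ and all coefficients except $\xi_{j_0}$. At most one value of $\xi_{j_0}$ makes $q+f$ Hölder continuous on that subset. Using a countable base, we see that $q+f$ is almost surely nowhere Hölder continuous on $\Gamma_0$. Proposition 3.3(i) then gives $\varphi_1=\varphi_2$ on $\Gamma_0$, and part (ii) gives $\mathbf u_1=\mathbf u_2$. □

**Remark 4.5.** Exceptional forces can exist for every viscosity, as the classical homogeneous tension test shows. Take $\Omega=(0,1)^2$, $\Gamma_D=\{x_1=0\}$, $b=0$, $\lambda=0$, $\mu=1/2$, and $\varphi^-=1$. Put $k^2=(\varepsilon^{-1}+\eta)/(1-\kappa)$. For $y\ge0$, the pair $u=(kyx_1,0)$, $\varphi=1/(1+y^2)$ is a solution for the normal force

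$$ky\big(\kappa+(1-\kappa)(1+y^2)^{-2}\big)$$

on $\{x_1=1\}$, with zero force on the other two free sides. If $\kappa\le1/10$, this expression is larger at $y=1$ than at $y=2$. Some forces thus have at least three solutions, and the solutions at the turning points are degenerate. Theorem 4.2 allows turning points and makes no claim about their order.

## 5. Consequences for the Evolution and the Optimal Control Problem

In this section, we assume either Assumption 2.1 or that each random perturbation has a mode as in Theorem 4.4.

Consider finitely many time steps with data $(b_i,q_i+f_i)$, where $q_i\in L^\infty$ and the $f_i$ are independent random perturbations. The initial phase-field is given, and each later step uses the phase-field of the previous one as $\varphi^-$.

**Corollary 5.1.** *Almost surely, there is exactly one evolution by successive global minimization. Under Assumption 2.1, almost surely there are only finitely many evolutions by successive solutions of $(\mathrm{EL}^{\gamma,\eta})$, and all their states are nondegenerate.*

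*Proof.* We argue by induction and condition on $f_1,\dots,f_{i-1}$. Only finitely many previous phase-fields have to be considered, and each is admissible as $\varphi^-$. Apply Theorem 4.3 or Theorem 4.4 to each of them, and use Fubini's theorem. □

Finally, let $u_d\in L^2(\Omega;\mathbb R^N)$, $\alpha>0$, and $Q_{\rm ad}=\{q:q_a\le q\le q_b\}$ with bounded $q_a\le q_b$. Suppose that $\mathbb E\|f\|_\Gamma^2<\infty$. We keep the energy minimization on the lower level and consider

$$\min_{q\in Q_{\rm ad}}\ \mathcal J(q):=\tfrac12\,\mathbb E\|u-u_d\|^2+\tfrac\alpha2\|q\|_\Gamma^2,\qquad\mathbf u\in\operatorname{argmin}\mathcal E(q+f;\cdot).\tag{5.1}$$

**Corollary 5.2.** *For every $\eta\ge0$ and $q\in L^\infty$, the value $\mathcal J(q)$ is independent of the choice of lower-level minimizers. Problem (5.1) has a solution. If $\xi_1,\dots,\xi_m$ are Gaussian, then $\mathcal J$ is of class $C^\infty$ on $\operatorname{span}\{h_1,\dots,h_m\}$.*

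*Proof.* Let $q_n\rightharpoonup q$ in $L^2(\Gamma)$. Minimizers for $q_n+f$ are bounded in $H^1$. By lower semicontinuity and compactness of the trace, their weak limit points minimize $\mathcal E(q+f;\cdot)$. Where the minimizer is unique, this gives $u_n\to u$ in $L^2$. In particular, $u$ is continuous on the set of forces with a unique minimizer, so $\mathcal J$ is well defined by Theorems 4.3 and 4.4.

By (2.1) and dominated convergence, the tracking term is weakly sequentially continuous on the weakly compact set $Q_{\rm ad}$. The direct method yields a solution. In the Gaussian case, the tracking term on the span is the convolution of a Gaussian density with a function of at most quadratic growth, and is therefore smooth. □

**Remark 5.3.** Let $N=r=2$, and consider the bi-level problem without noise. Near a regular force, Theorem 4.3 reduces it to minimizing a $C^2$ functional on $L^2(\Gamma)$. Since $B$ is compact, the Hessian is $\alpha\|\cdot\|_\Gamma^2$ plus a compact form. By the abstract theory in [7], the second order conditions of [13, Theorems 4.4 and 4.6] therefore hold at regular forces for every $\eta\ge0$. We do not claim that an optimal control of the noise-free problem is regular.
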